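# The Optimal Activation Degree for Hierarchical Prototypes in Dense Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense Hopfield network that stores only the leaves of a tree of correlated patterns can develop energy minima at their unseen ancestors. Cowsik and Sriram showed this for a monomial activation of degree logarithmic in the number $N$ of neurons. We determine how far the degree can be lowered when every polynomial activation is allowed, including those tuned to the model parameters. We take a fixed parent–child correlation $q$, branching $K=N^{\gamma+o(1)}$ with $\gamma>0$, and depth $h\le c\log N$ with $c\log(1/q)<1/4$. We ask that every node be stable under single spin flips. At fixed depth and degree $n$ we find the exact capacity exponent. It lies between $(n-2h)/(2h)$ and $(n-1)/(2h)$, compared with $n-1$ for independent patterns. When $h\to\infty$, the least possible degree is asymptotic to

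$$\frac{\log K}{2\log(1/q)}\left[1-\operatorname{sech}\left(h\sqrt{\frac{8\log(1/q)}{\log N}}\right)\right].$$

In this range, monomials are therefore asymptotically optimal exactly when $h\gg\sqrt{\log N}$.

***Introduction —*** A dense associative memory with $N$ binary neurons and an activation of fixed degree $n$ stores $N^{n-1-o(1)}$ independent random patterns as exact energy minima [1–3]. The degree bounds the order of the interactions between neurons, so it is the basic resource of the model. When the patterns are correlated, a network can also form minima at archetypes that it has never seen [4, 5].

Cowsik and Sriram [6] studied this effect for a whole hierarchy of archetypes. Their network stores the leaves of a tree with branching $K$ and parent–child correlation $q$, using the activation $x^n$. For $K$ slightly larger than $N$, and for suitable depth and degree proportional to $\log N$, they show that any given ancestor is a local minimum with high probability. They also find a crossover near $K=q^{-2n}$, beyond which more data destabilize the prototypes. For the monomial, the degree must therefore keep pace with

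$$n_0=\frac{\log K}{2\log(1/q)}. \tag{1}$$

This raises two questions. 1) Does Eq. (1) limit all polynomial activations, or only monomials? 2) What replaces the capacity $N^{n-1}$ when the data are hierarchical? We answer both for branching polynomial in $N$, over the range of depths in the stability theorem of Ref. [6]. At bounded depth, a polynomial of bounded degree can stabilize the entire tree, and we compute its capacity exponent exactly. At depths well above $\sqrt{\log N}$, no polynomial improves on Eq. (1), even by a constant factor. An explicit formula connects the two regimes.

We briefly place these results among earlier ones. Interference between correlated memories is usually removed by changing the learning rule, both for biased patterns [7, 8] and for hierarchical ones [9–11]. Those rules use the bias of the patterns or their grouping into families. Our networks receive unlabeled examples, and only the scalar activation is changed. Ref. [12] studies nonmonotonic neurons in pairwise networks with correlated blocks of bounded size. The closest work is Ref. [6], to which the model and the scale $n_0$ are due. Our proofs borrow the Kesten–Stigum martingale [13], polynomial symmetrization [14], and the Littlewood–Offord inequality [15].

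***Model Description —*** We use the tree of Ref. [6]. The root carries a uniform pattern in $\{\pm1\}^N$ and has $K$ children. Every other internal node has $K-1$ children. A child copies its parent and flips each bit independently with probability $p\in(0,1/2)$. The $M=K(K-1)^{h-1}$ leaf patterns $\xi^\mu$ define the energy

$$E(\sigma)=-\sum_{\mu=1}^M F(\xi^\mu\cdot\sigma). \tag{2}$$

Here $F$ is any real polynomial. It may depend on $N,K,h,p$, but not on the sampled patterns. A node is *stable* if every single spin flip of its pattern strictly raises the energy.

Write $q=1-2p$ and $\lambda=\log(1/q)$. Throughout, $p$, $\gamma>0$ and $c_h$ are fixed, and

$$K=N^{\gamma+o(1)},\qquad 1\le h\le c_h\log N,\qquad c_h\lambda<1/4. \tag{3}$$

The stability theorem of Ref. [6] has $\gamma=1$ and the same restriction on $c_h$.

We consider three tasks. *Memorization* requires all leaves to be stable. *Generalization*, defined for $h\ge2$, requires all other nodes to be stable. The *joint* task requires both.

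***Capacity and Critical Degree —*** A node $j$ steps above the leaves sees about $K^{j+a}$ stored patterns at normalized overlap $q^{j+2a}$. Those with $a=0$ are its descendants. Those with $a\ge1$ pull the state toward its $a$th ancestor. Each pattern is weighted by a discrete derivative $f$ of the activation. For the descendants to prevail, $f$ should fall by a factor $K$ between $q^d$ and $q^{d+2}$.

A polynomial can produce this decay in two ways. A zero at the origin gains a factor $q^2$ at every step. A zero at $q^d$ gives no further decay beyond that point, but it gains an extra factor of about $N^{-1/2}$ at $q^d$ itself, since overlaps fluctuate on that scale. The monomial uses only the first mechanism.

At fixed depth and degree, only the second mechanism matters. Suppression by $K^a$ takes about $2\gamma a$ zeros. For the joint task, the threshold $\gamma^*$ is the largest $\gamma\ge0$ with

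$$\sum_{a=1}^{h}\lceil2\gamma a\rceil+\sum_{a=1}^{h-1}\lceil2\gamma a\rceil\le n-1. \tag{4}$$

Below this threshold, an explicit activation succeeds. Above it, every activation of degree at most $n$ loses almost all nodes of some level (Theorem 2). The capacity is thus $M=N^{h\gamma^*+o(1)}$, where

$$\frac{n-2h}{2h}\le h\gamma^*\le\frac{n-1}{2h}. \tag{5}$$

The upper value is attained when $h^2$ divides $n-1$, and the exponent is positive exactly when $n\ge2h$. For memorization alone, the exponent lies between $(n-1-h)/(h+1)$ and $(n-1)/(h+1)$.

When $h\to\infty$, the two mechanisms compete. The best allocation of zeros solves a linear program, and the resulting critical degree is

$$n_c=n_0\left[1-\operatorname{sech}\left(h\sqrt{\frac{8\lambda}{s\log N}}\right)\right]. \tag{6}$$

Here $s=2$ for memorization and $s=1$ for the other two tasks. For every fixed $\epsilon>0$, degree $(1+\epsilon)n_c$ suffices and degree $(1-\epsilon)n_c$ does not (Theorem 4). For $1\ll h\ll\sqrt{\log N}$, Eq. (6) gives $n_c\sim2\gamma h^2/s$. In that range, recovering the prototypes takes twice the degree needed to memorize the examples.

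For $h\gg\sqrt{\log N}$ we have $n_c\sim n_0$, and the obstruction affects nearly every level. Suppose the degree is at most $(1-\epsilon)n_0$. Then any given node more than $C_\epsilon\sqrt{\log N}$ levels from the root is unstable with probability at least $p-o(1)$, whatever polynomial is used (Theorem 3). For $\gamma=1$ and $h\propto\log N$, the proof in Ref. [6] requires $n=c_n\log N$ with $c_n\lambda>3/4$. This constant can be lowered to $1/2$, and no polynomial activation lowers it further.

The main difficulty in the lower bounds is that $f$ may change sign, so large individual weights could cancel. We control this by averaging $f$ over the noise to obtain a second polynomial. We then show that many independent subtrees make large contributions wherever that polynomial is too large.

***A Depth-Two Example —*** Take $h=2$ and $\gamma<\gamma'<1/2$, and set $\delta=N^{-\gamma'}$. Let $F$ be a quintic whose discrete derivative, defined in Eq. (S1), is

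$$f(x)=(x-q^2+\delta)(x-q^3-\delta)\big[(x-q^4)^2+\delta^2\big].$$

At the five overlaps $1,q,q^2,q^3,q^4$, this function is positive and of order $1,1,\delta,\delta,\delta^2$. Since $K\delta\to0$, all leaves, all their parents and the root are stable with high probability. By Eq. (4), no quintic achieves this for any $\gamma>1/2$. A monomial of fixed degree fails for every $\gamma>0$.

***Discussion —*** Under Eq. (3), the degree a network needs is governed by the ratio $h^2/\log N$. In a shallow hierarchy there are few distinct overlaps, and an activation can suppress the interference at each one separately. In a deep hierarchy there are too many, and the uniform decay of a monomial is asymptotically optimal.

The improved activations are tuned to $q$ and need not be even functions. The lower bounds hold even though such tuning is allowed. Our results concern single-flip stability and do not give the sizes of the basins of attraction. We also leave open the boundary case $\gamma=\gamma^*$, branching $K=N^{o(1)}$, and energies that are not of the form (2).

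---

# Supplemental Material

## S1. Formal Statements and the Energy Gap

**Definition 1 (Success and Failure).** Consider the model of Eqs. (2) and (3) as $N\to\infty$, with one deterministic polynomial $F$ for each $N$. We write "w.h.p." for "with probability $1-o(1)$." The activation *solves* a task if w.h.p. all nodes required by the task are simultaneously stable. A level of the tree *fails* if each of its nodes is unstable with probability at least $p-o(1)$, and w.h.p. at least one of them is unstable. The level may depend on $N$.

Failure thus rules out both simultaneous stability and the node-by-node guarantee considered in Ref. [6].

Put $D_\ell(\gamma)=\sum_{a=1}^{\ell}\lceil2\gamma a\rceil$. We attach the following parameters to the tasks.

| Task | $j_0$ | $s$ | $D$ |
|---|---|---|---|
| Memorization | 0 | 2 | $D_h$ |
| Generalization | 1 | 1 | $D_{h-1}+D_{h-2}$ |
| Joint | 0 | 1 | $D_h+D_{h-1}$ |

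**Theorem 2 (Capacity at Fixed Depth).** Assume Eq. (3), and fix $h$, $n\ge1$ and a task. Let $\gamma^*=\max\{t\ge0:D(t)\le n-1\}$.

(a) If $\gamma<\gamma^*$, some activation of degree at most $n$ solves the task.

(b) If $\gamma>\gamma^*$, then for every activation of degree at most $n$ there is a required level in which any given node is unstable w.h.p.

The maximum exists because $D$ is nondecreasing, unbounded and left-continuous. For the joint task, $2\gamma h^2\le D(\gamma)\le2\gamma h^2+2h-1$, with equality on the left when $2\gamma$ is an integer. This gives Eq. (5). For memorization, similarly, $0\le D(\gamma)-\gamma h(h+1)\le h$.

**Theorem 3 (Monomials Are Optimal for Deep Levels).** Assume Eq. (3), and fix $\epsilon\in(0,1)$.

(a) Let $F(x)=x^n$ with $1\le n=O(\log N)$. If $n\ge(1+\epsilon)n_0$, w.h.p. all nodes are stable. If $n\le(1-\epsilon)n_0$, w.h.p. all nodes other than the root are unstable.

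(b) There is a constant $C_\epsilon$ such that, for every activation of degree at most $(1-\epsilon)n_0$, any level $\ell$ with $C_\epsilon\sqrt{\log N}\le\ell\le h$ fails.

**Theorem 4 (Critical Degree at Growing Depth).** Assume Eq. (3) and $h\to\infty$. Fix a task and $\epsilon\in(0,1)$, and define $n_c$ by Eq. (6).

(a) Some activation of degree at most $(1+\epsilon)n_c$ solves the task.

(b) For every activation of degree at most $(1-\epsilon)n_c$, some required level fails.

### Notation

Constants may depend on $p,\gamma,c_h$ and on quantities declared fixed or bounded. All estimates are for large $N$. The root has level $0$, and a node of level $\ell$ has *height* $j=h-\ell$. The pattern at node $v$ is $g^v$.

Set $N'=N-1$ and

$$f(x)=F(N'x+1)-F(N'x-1). \tag{S1}$$

The map $F\mapsto f$ takes the polynomials of degree at most $n$ onto those of degree at most $n-1$. We may assume $f\not\equiv0$, since otherwise nothing is stable. Multiplying $f$ by a positive constant does not affect stability. The cost of flipping bit $i$ of $g^v$ is exactly

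$$\Delta_iE(g^v)=g_i^v\sum_\mu f(x_\mu^i)\,\xi_i^\mu,\qquad x_\mu^i=\frac1{N'}\sum_{i'\ne i}\xi_{i'}^\mu g_{i'}^v. \tag{S2}$$

The weights $f(x_\mu^i)$ are independent of all bits at site $i$.

Let $v$ have height $j$ and ancestors $v_0=v,v_1,\dots,v_{h-j}$. Let $\mathcal L_a$ be the set of leaves whose last common ancestor with $v$ is $v_a$. These leaves are at distance $j+2a$ from $v$, and $|\mathcal L_a|=(1-o(1))K^{j+a}$ uniformly.

For a leaf at distance $d$, the overlap $x_\mu^i$ is an average of $N'$ independent signs of mean $q^d$. Define the *window*

$$I_d=\{x\in\mathbb R:|x-q^d|\le N^{-1/2}\log^2N\}.$$

There are $\exp(O(\log^2N))$ triples $(v,\mu,i)$. By Hoeffding's inequality, w.h.p. every overlap lies in its window.

Finally, given a height $j_0<h$ and a step $s\in\{1,2\}$, define

$$m=\frac{2(h-j_0)}s,\qquad \beta=s\lambda,\qquad q_k=q^{j_0+sk},\qquad a_k=\lfloor sk/2\rfloor\qquad(0\le k\le m). \tag{S3}$$

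Then $q_k=q^{j+2a_k}$ with $a_k\le h-j$, where $j=j_0$ if $sk$ is even and $j=j_0+1$ otherwise. For each task, these heights are required ones, and $D(\gamma)=\sum_{k=1}^m\lceil2\gamma a_k\rceil$.

## S2. Constructions and Lower Bounds

We first state the helper lemmas and derive the theorems from them. The lemmas are proved in Section S3.

### A. Activations that are flat on each window

**Lemma 5 (Single-Site Sums).** Let $u$ have height $r$, and give its descendant leaves deterministic weights with $|c_\mu|\le\bar c$. For each $i$, with probability at least $1-2e^{-c\sqrt K}$ for a constant $c>0$,

$$\Big|\sum_\mu c_\mu\xi_i^\mu-q^rg_i^u\sum_\mu c_\mu\Big|\le K^{-1/4}(Kq)^r\bar c.$$

**Lemma 6 (Gap of a Flat Activation).** Fix a task. Suppose that $f=(1+o(1))\phi(d)$ on $I_d$, with $\phi(d)>0$, uniformly for $d\in\{j_0+sk:0\le k\le m\}$. Then w.h.p., uniformly over all sites $i$ and all required nodes $v$, of any height $j$,

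$$\Delta_iE(g^v)=\sum_{a=0}^{h-j}(Kq)^{j+a}\phi(j+2a)\big(g_i^vg_i^{v_a}+o(1)\big). \tag{S4}$$

If also $K\phi(d+2)=o(\phi(d))$ uniformly, the activation solves the task.

**Lemma 7 (Placing the Zeros).** Let $h=O(\sqrt{\log N})$. Let $0=r_0\le r_1\le\dots\le r_m$ be integers with sum $O(\log N)$. Suppose that $N^{-1/2+c}\le\delta_k\le N^{-c}$ whenever $r_k\ge1$, for a fixed $c>0$. Define

$$f(x)=\prod_{k:\,r_k\ge1}\Big[(x-q_k)^{r_k}+(-1)^{r_0+\dots+r_{k-1}}\delta_k^{r_k}\Big]. \tag{S5}$$

Then, uniformly for $0\le k\le m$ and $x\in I_{j_0+sk}$,

$$f(x)=(1+o(1))\phi_k,\qquad \phi_k=\delta_k^{r_k}\prod_{k'\ne k}|q_k-q_{k'}|^{r_{k'}},$$

where $\delta_k^{r_k}=1$ if $r_k=0$.

### B. Obstructions to stability

For a nonzero polynomial $P(x)=c_P\prod_z(x-z)$, with complex zeros listed by multiplicity, write

$$\Pi_P(x,\eta)=|c_P|\prod_z\big(|z-x|+\eta\big).$$

**Lemma 8 (The Cost of a Small Value).** Let $\deg P\le n$ and $\Pi_P(0,q_0)=1$. Assign each zero to a nearest point among $q_1,\dots,q_m$, and let $\nu_k$ count the zeros assigned to $q_k$. For $1\le k\le m$ and $0<\eta\le\eta'\le1$, let $B$ be the maximum of $|P|$ on $[q_k-\eta q_k,\,q_k+\eta q_k]$. Then, with $C=C(p)$,

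$$B\ge C^{-n}\eta^{\nu_k}\exp\Big(-\beta\sum_{k'}\nu_{k'}\min(k,k')\Big),\qquad \Pi_P(q_k,\eta'q_k)\le C^n(\eta'/\eta)^{\nu_k}B. \tag{S6}$$

The next two lemmas show that stability forces small values.

**Lemma 9 (Instability at Bounded Degree).** Let $h$ and $n$ be fixed, and suppose $|f|=O(1)$ on $[-1,1]$. Put $\mathsf M_d=\max_{|x-q^d|\le N^{-1/2}}|f(x)|$, the maximum being over real $x$. Suppose that $K^a\mathsf M_{j+2a}\ge N^c$ for some $1\le a\le h-j$ and a fixed $c>0$. Then any given node of height $j$ is unstable w.h.p.

For growing degree we symmetrize. Let $\mathbb E_\rho$ denote expectation over $N'$ independent signs of mean $\rho$, and let $\bar y$ be their average. Define

$$G(\rho)=\mathbb E_\rho f(\bar y),\qquad R=\sqrt{n/N'}.$$

For $n=O(\log N)$, the function $G$ is a nonzero polynomial of degree at most $n-1$ (Section S3 E), and Eq. (3) gives $2R\le q^{2h}$. Set

$$B_d=\max_{x\in\mathbb R:\ |x-q^d|\le q^dN^{-1/2}}|G(x)|,\qquad A_d=\Pi_G(q^d,2R).$$

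**Lemma 10 (Instability at Logarithmic Degree).** Let $n=O(\log N)$. There is a constant $C_0\ge1$ with the following property. Suppose that $\Pi_G(0,q^j)\le1$, and that for some $1\le a\le h-j$ and $d=j+2a$,

$$K^aB_d\,(B_d/A_d)^{C_0}\ge N^{C_0}. \tag{S7}$$

Then the level of height $j$ fails.

### C. The linear program

For $\Lambda>0$, define a symmetric operator on $\mathbb R^m$ by

$$(\mathsf T\nu)_k=\Lambda\nu_k+\beta\sum_{k'=1}^m\nu_{k'}\min(k,k').$$

Define $\omega>0$ and $\kappa$ by

$$2\cosh\omega=2+\frac\beta\Lambda,\qquad \kappa=1-\frac{\cosh(\omega/2)}{\cosh(\omega(m+\frac12))}=\frac{2\sinh(\omega m/2)\sinh(\omega(m+1)/2)}{\cosh(\omega(m+\frac12))}. \tag{S8}$$

**Lemma 11 (Primal and Dual Solutions).** The positive vectors

$$\zeta_k=\frac{\sinh(\omega k)}{2\Lambda\sinh(\omega/2)\cosh(\omega(m+\frac12))},\qquad w_k=\frac{\cosh(\omega(m+\frac12-k))}{\Lambda\cosh(\omega(m+\frac12))}$$

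satisfy $(\mathsf T\zeta)_k=k$ and $(\mathsf Tw)_k=1$. Moreover,

$$\sum_k\zeta_k=\sum_kkw_k=\frac\kappa\beta,\qquad \sum_kw_k\le\frac2\Lambda\min(m,1/\omega).$$

### D. Proofs of the theorems

*Proof of Theorem 2.* (a) Choose $\gamma'\in(\gamma,\gamma^*)$. In Lemma 7 take $r_k=\lceil2\gamma^*a_k\rceil$ and $\delta_k^{r_k}=N^{-\gamma'a_k}$. When $r_k\ge1$ we have $0<\gamma'a_k/r_k\le\gamma'/(2\gamma^*)<1/2$, so the lemma applies. It gives $\phi_k\asymp N^{-\gamma'a_k}$. Increasing the distance by two increases $a_k$ by one, and $KN^{-\gamma'}\to0$. Lemma 6 shows that the task is solved. The degree of $F$ is $1+D(\gamma^*)\le n$.

(b) Normalize $\Pi_f(0,q_0)=1$, so that $|f|=O(1)$ on $[-1,1]$. Apply Lemma 8 to $f$ with $\eta=N^{-1/2}$. Since $\sum_k\nu_k\le n-1<D(\gamma)$, some $k$ has $\nu_k<2\gamma a_k$. In particular $a_k\ge1$, and

$$K^{a_k}\mathsf M_{j_0+sk}\ge N^{\gamma a_k-\nu_k/2-o(1)}.$$

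There are finitely many possible pairs $(k,\nu_k)$, so the exponent is bounded away from zero. Lemma 9 completes the proof. ∎

The remaining lower bounds share one calculation. Let $n=O(\log N)$, take any $(j_0,s)$, and normalize $\Pi_G(0,q_0)=1$. Then $\Pi_G(0,q^j)\le1$ for all $j\ge j_0$. Suppose that Eq. (S7) is false at every grid point $q_k$ with $a_k\ge1$.

Apply Lemma 8 to $G$ with $\eta=N^{-1/2}$ and $\eta'=2R/q_k$. Here $\eta'/\eta\le3\sqrt n\,q^{-2h}$. Inserting both parts of Eq. (S6) into the negation of Eq. (S7) gives

$$(\mathsf T\nu)_k\ge\frac{sk}2\log K-C\log N,\qquad\text{where }\ \Lambda=\tfrac12\log N+C_0\log\big(3\sqrt n\,q^{-2h}\big). \tag{S9}$$

For large enough $C$, this also holds when $a_k=0$, because the right side is then negative. We have $\Lambda\asymp\log N$ and $\omega\asymp(\log N)^{-1/2}$. Pairing Eq. (S9) with $w$ and using Lemma 11 yields

$$n-1\ge\sum_k\nu_k=\sum_kw_k(\mathsf T\nu)_k\ge n_0\kappa-O\big(\min(m,\sqrt{\log N})\big). \tag{S10}$$

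Hence, if Eq. (S10) is violated, Lemma 10 applies. The level of height $j_0$ then fails or, when $s=1$, that of height $j_0$ or $j_0+1$ does.

*Proof of Theorem 3.* (a) By the mean value theorem, $f(x)=2n(N'\tilde x)^{n-1}$ with $|\tilde x-x|\le1/N'$. Eq. (3) gives $nq^{-2h}N^{-1/2}\log^2N\to0$. Thus Lemma 6 applies to the joint task with $\phi(d)=2n(N'q^d)^{n-1}$. Successive coefficients in Eq. (S4) have ratio $Kq^{2n-1}$.

If $n\ge(1+\epsilon)n_0$, this ratio tends to zero and all nodes are stable. If $n\le(1-\epsilon)n_0$, it diverges and the root term dominates. Every node whose pattern differs from the root pattern is then unstable. A non-root pattern equals the root pattern with probability at most $(1-p)^N$, so a union bound finishes the proof.

(b) Take $j_0=h-\ell$ and $s=2$, so that $m=\ell$. If $C_\epsilon$ is large, $\ell\ge C_\epsilon\sqrt{\log N}$ implies $\kappa\ge1-\epsilon/2$. Since $n_0\asymp\log N$, a degree $n\le(1-\epsilon)n_0$ violates Eq. (S10). ∎

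*Proof of Theorem 4.* Fix a large constant $C$ depending on $\epsilon$. For those $N$ with $h-1\ge C\sqrt{\log N}$, we have $(1-\epsilon/4)n_0\le n_c\le n_0$. Both claims then follow from Theorem 3, using the monomial of degree $\lceil(1+\epsilon/4)n_0\rceil$ for (a). We may therefore assume $h=O(\sqrt{\log N})$. In this case $n_c\asymp h^2$ and $m=o(n_c)$.

(b) In Eq. (S9) we now have $\Lambda=(\frac12+o(1))\log N$. Hence

$$\omega m=(1+o(1))\,h\sqrt{8\lambda/(s\log N)}.$$

Comparing Eq. (S8) with $1-\operatorname{sech}x=2\sinh^2(x/2)/\cosh x$ gives $n_0\kappa=(1+o(1))n_c$. A degree at most $(1-\epsilon)n_c$ thus violates Eq. (S10).

(a) Fix a small $\eta>0$, and use Lemma 11 with $\Lambda=(\frac12-\eta)\log N$. Put $r_0=\zeta_0=0$ and, for $k\ge1$,

$$\alpha=(1+\eta)\frac s2\log K,\qquad r_k=\lceil\alpha\zeta_k\rceil,\qquad \delta_k=q_k\exp(-\Lambda\alpha\zeta_k/r_k).$$

Since $\omega m=O(1)$, we have $\alpha\zeta_k\asymp k$. Thus $\alpha\zeta_k/r_k$ lies between a positive constant and $1$. Also $q_k=N^{-o(1)}$, and the $r_k$ are nondecreasing with sum $O(m^2)$. Lemma 7 therefore applies.

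For $k\ne k'$,

$$\log|q_k-q_{k'}|=\log q_0-\beta\min(k,k')+\log\big(1-e^{-\beta|k-k'|}\big).$$

The last term is absolutely summable in $k'$, and every $r_{k'}$ is $O(m)$. For $0\le k\le m$ we obtain

$$\log\phi_k=\Big(\sum_{k'}r_{k'}\Big)\log q_0-\Lambda\alpha\zeta_k-\beta\sum_{k'}r_{k'}\min(k,k')+O(m).$$

Using $r_{k'}\ge\alpha\zeta_{k'}$ and $(\mathsf T\zeta)_k=k$, we find

$$\log\frac{\phi_k}{\phi_{k+1}}\ge\alpha\Big[\Lambda(\zeta_{k+1}-\zeta_k)+\beta\sum_{k'>k}\zeta_{k'}\Big]-O(m)=\alpha-O(m).$$

Over two units of distance, $\phi$ thus falls by a factor of at least $K^{1+\eta-o(1)}$. By Lemma 6 the task is solved. The degree is

$$1+\sum_kr_k\le1+m+(1+\eta)n_0\kappa=(1+O(\eta)+o(1))\,n_c,$$

which is at most $(1+\epsilon)n_c$ for small $\eta$. ∎

## S3. Proofs of the Helper Lemmas

### A. Proofs of Lemmas 5 and 6

Reveal the bits at site $i$ below $u$, one node at a time and generation by generation. The conditional expectation of $\sum_\mu c_\mu\xi_i^\mu$ starts at $q^rg_i^u\sum_\mu c_\mu$. A node $t$ steps below $u$ contributes a martingale increment in an interval of length at most $2(Kq)^{r-t}\bar c$. There are at most $K^t$ such nodes, and

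$$\sum_{t\ge1}K^t(Kq)^{-2t}=\frac1{Kq^2-1}.$$

The Azuma–Hoeffding inequality bounds the failure probability by $2\exp(-K^{-1/2}(Kq^2-1)/2)$. This proves Lemma 5.

For Lemma 6, fix $(v,i,a)$ and condition on all sites other than $i$. Apply Lemma 5 at $v_a$, with weights $f(x_\mu^i)$ on $\mathcal L_a$ and zero elsewhere. Its conclusion holds w.h.p. for all $\exp(O(\log^2N))$ triples at once. When all overlaps lie in their windows, the weights on $\mathcal L_a$ are $(1+o(1))\phi(j+2a)$. Eq. (S2) then gives Eq. (S4). Under the additional hypothesis, the terms with $a\ge1$ are bounded by a geometric series of ratio $o(1)$, so the positive term $a=0$ dominates. ∎

### B. Proof of Lemma 7

Let $x\in I_{j_0+sk}$. Distinct grid points are at distance $N^{-o(1)}$. Each factor with $k'\ne k$ therefore equals $(q_k-q_{k'})^{r_{k'}}(1+O(r_{k'}N^{-c/2}))$. Their product has total relative error $o(1)$ and sign $(-1)^{r_0+\dots+r_{k-1}}$.

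If $r_k\ge1$, then $|x-q_k|=o(\delta_k)$. The $k$th factor has this same sign and has modulus $(1+o(1))\delta_k^{r_k}$. If $r_k=0$, all earlier multiplicities vanish and the sign is already positive. ∎

### C. Proof of Lemma 8

Consider a real interval with center $x_*$ and half-length $t$. The average of $\log|x-z|$ over it is at least $\log(|z-x_*|+t)-\log(3e)$. Indeed, if $|z-x_*|\ge2t$, then $|x-z|\ge(|z-x_*|+t)/3$ throughout. Otherwise $|z-x_*|+t\le3t$, and the average is at least its value for $z=x_*$, which is $\log t-1$. Summing over zeros gives

$$B\ge(3e)^{-n}\,\Pi_P(q_k,\eta q_k). \tag{S11}$$

A zero assigned to $q_{k'}$ with $k'\ne k$ satisfies

$$|z-q_k|\ge\tfrac12|q_k-q_{k'}|\ge\tfrac{1-q}2\,q_0e^{-\beta\min(k,k')}. \tag{S12}$$

For a zero assigned to $q_k$, we use $|z-q_k|+\eta q_k\ge\eta q_0e^{-\beta k}$.

Now divide each factor of $\Pi_P(q_k,\eta q_k)$ by the corresponding factor $|z|+q_0$ of $\Pi_P(0,q_0)=1$. If $|z|\le2q_0$, the divisor is at most $3q_0$. If $|z|>2q_0$, the quotient is at least $1/3$. This proves the first inequality in Eq. (S6).

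For the second, replace $\eta$ by $\eta'$. A factor assigned to $q_k$ grows by at most $\eta'/\eta$. By Eq. (S12), any other factor grows by at most $1+2/(1-q)$. Eq. (S11) finishes the proof. ∎

### D. Proof of Lemma 9

It suffices to show that every subsequence has a further subsequence on which the claim holds. We may thus assume that $j$ is fixed and that one fixed $a\ge1$ attains

$$\mathsf B=\max_{1\le b\le h-j}K^b\mathsf M_{j+2b}\ge N^c.$$

Put $d=j+2a$. The polynomials $\tilde f_N(z)=f(q^d+z/\sqrt N)/\mathsf M_d$ have bounded degree and supremum norm $1$ on $[-1,1]$. We may also assume that they converge to a nonzero polynomial $\tilde f$.

*Separating a few sites.* Fix a node $v$ of height $j$ and an integer $S$. Define

$$y_\mu=\frac1{N'}\sum_{i>S}\xi_i^\mu g_i^v,\qquad W_b=\frac1{K^j\mathsf B}\sum_{\mu\in\mathcal L_b}f(y_\mu).$$

All norms on polynomials of bounded degree are equivalent. When the overlaps lie in their windows, we therefore have, for $\mu\in\mathcal L_b$ and $i\le S$,

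$$|f(y_\mu)|\le N^{o(1)}\mathsf M_{j+2b},\qquad |f(x_\mu^i)-f(y_\mu)|\le N^{-1/2+o(1)}\mathsf M_{j+2b}.$$

The leaves in $\mathcal L_0$ contribute $O(K^j)$ to the gap. Applying Lemma 5 to the other classes gives, w.h.p. for all $i\le S$,

$$\frac{\Delta_iE(g^v)}{K^j\mathsf B}=\sum_{b=1}^{h-j}q^{j+b}W_b\,g_i^vg_i^{v_b}+o(1). \tag{S13}$$

The $W_b$ are independent of the first $S$ sites. Each such site realizes any prescribed sequence of signs $(g_i^vg_i^{v_b})_b$ with probability at least $p^h$. With probability at least $1-(1-p^h)^S$, some site therefore makes every summand in Eq. (S13) nonpositive. At that site the right side is at most $-q^{j+a}|W_a|+o(1)$.

*The limit of $W_a$.* Given $g^v$ and $g^{v_a}$, the sum $W_a$ splits into at most $K$ independent branch sums. Each has unconditional $L^2$ norm $O(1/K)$, because $\sqrt N(y_\mu-q^d)$ has bounded moments of every fixed order. Hence $W_a$ differs from its conditional mean by $O(K^{-1/2})$ in $L^2$.

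For $\mu\in\mathcal L_a$ and $r=j+a$, write $\sqrt N(y_\mu-q^d)=q^rZ_N+Z_N'$, where

$$Z_N=\sqrt N\Big(\frac1{N'}\sum_{i>S}g_i^vg_i^{v_a}-q^a\Big),\qquad Z_N'=\frac{\sqrt N}{N'}\sum_{i>S}g_i^vg_i^{v_a}\big(\xi_i^\mu g_i^{v_a}-q^r\big).$$

The variable $Z_N$ converges in law to $Z\sim\mathcal N(0,1-q^{2a})$. Conditionally, $Z_N'$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its moments converge to those of $Z'\sim\mathcal N(0,1-q^{2r})$, uniformly in the conditioning. Thus $W_a$ converges in law to $\psi(Z)$, where $\psi(z)=\mathbb E\tilde f(q^rz+Z')$.

The leading coefficient of $\psi$ is a nonzero multiple of that of $\tilde f$. Since $Z$ is nondegenerate, $\psi(Z)\ne0$ almost surely. It follows that $\limsup\mathbb P(v\text{ is stable})\le(1-p^h)^S$. Let $S\to\infty$. ∎

### E. Proof of Lemma 10

We use two standard inequalities. First, if $t$ real numbers of modulus at least $\tau$ receive independent fair signs, their sum lies in any given open interval of length $2\tau$ with probability at most $t^{-1/2}$ [15]. Second, for integers $t\ge1$ and $0\le k\le t$,

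$$\mathbb P(\mathrm{Bin}(t,p)=k)\ge\frac1{t+1}\exp\Big(-\frac{(k-tp)^2}{tp(1-p)}\Big). \tag{S14}$$

This is the type-class bound [16], with relative entropy bounded above by the $\chi^2$ divergence.

*Step 1: $G$ controls the second moment of $f$.* On $\{\pm1\}^{N'}$, the function $f(\bar y)$ is a symmetric multilinear polynomial of degree at most $n-1$. For any $\rho\in[-1,1]$ we can therefore write

$$f(\bar y)=\sum_{k<n}c_k\binom{N'}k^{-1}\sum_{|J|=k}\ \prod_{i\in J}(y_i-\rho).$$

Taking expectations shows that $G(z)=\sum_kc_k(z-\rho)^k$. This polynomial is nonzero, since $f$ cannot vanish at all $N$ values of $\bar y$. The products are orthogonal under $\mathbb E_\rho$, and $\binom{N'}k^{-1}\le R^{2k}$. Parseval's identity on a circle gives

$$\mathbb E_\rho f(\bar y)^2\le\sum_kc_k^2R^{2k}\le\max_{|z-\rho|=R}|G(z)|^2\le\Pi_G(\rho,R)^2. \tag{S15}$$

Write $A=A_d$ and $B=B_d$, and let $x_*$ attain the maximum defining $B$. Since $|x_*-q^d|\le R$, Eq. (S15) gives $B^2\le\mathbb E_{x_*}f(\bar y)^2\le A^2$. Since $0\le x_*\le q^j$, we also have $B\le\Pi_G(0,q^j)\le1$. Put

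$$\theta=\frac{B^2}{4NA^2}.$$

Then $\theta\le1/(4N)$. Eq. (S7) gives $A/B\le K^h$, so $\log(1/\theta)=O(\log^2N)$.

*Step 2: one subtree has a chance to contribute a large field.* Fix $v$ of height $j$ and work at site $N$. Suppose $1\le t<a$. Let $u$ lie $t+1$ steps below $v_a$, in a branch not containing $v$. Its height is $r=j+a-t-1$. Define

$$Y_u=\sum_{\mu\text{ below }u}f(x_\mu^N)\,\xi_N^\mu g_N^u,\qquad S_u=\sum_{i<N}g_i^ug_i^v,\qquad \tau=\tfrac12\big((K-1)q\big)^rB.$$

Given $g^u$ and all patterns outside its subtree, the law of $Y_u$ depends only on $S_u$. Let $\chi(b)=\mathbb P(|Y_u|\ge\tau\mid S_u=b)$.

Suppose temporarily that $S_u$ is drawn as a sum of $N'$ independent signs of mean $\rho=x_*/q^r$. Note that $|\rho-q^{a+t+1}|\le N^{-1/2}$. Each $x_\mu^N$ then has the law of $\bar y$ under $\mathbb E_{x_*}$. Hence $|\mathbb EY_u|=2\tau$ and $\mathbb EY_u^2\le(K-1)^{2r}A^2$. By the Paley–Zygmund inequality,

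$$\mathbb E\chi(S_u)\ge\frac{q^{2r}B^2}{4A^2}\ge\theta.$$

By Hoeffding's inequality, $|S_u-N'\rho|$ exceeds $\sqrt{2N\log(4/\theta)}$ with probability at most $\theta/2$. There is thus a value $b\equiv N'\pmod2$ with

$$|b-N'\rho|\le\sqrt{2N\log(4/\theta)},\qquad \chi(b)\ge\theta/2.$$

Return to the true distribution, and let $u'$ be the parent of $u$. Call $u$ *typical* if $|S_{u'}-N'q^{a+t}|\le\sqrt{N\log N}$. This fails with probability at most $2N^{-1/2}$. For typical $u$,

$$|b-qS_{u'}|=O\big(\sqrt{N\log(1/\theta)}\big)=o(N).$$

Let $N_\pm=(N'\pm S_{u'})/2$ count the sites $i<N$ at which $g^{u'}$ agrees or disagrees with $g^v$. Then $N_+\ge N/3$. We obtain $S_u=b$ if the edge into $u$ flips exactly $k_-=\lfloor pN_-\rfloor$ disagreeing sites and $k_+=k_-+(S_{u'}-b)/2$ agreeing sites. Here

$$|k_+-pN_+|\le1+\tfrac12|b-qS_{u'}|,$$

so $0\le k_+\le N_+$. Apply Eq. (S14) to both counts, omitting $k_-$ if $N_-=0$. Conditional on the patterns outside the subtree of $u$, we get $\mathbb P(S_u=b)\ge cN^{-2}\theta^{C}$. Since $\theta\le1/(4N)$, there is a constant $C_1=C_1(p)\ge1$, independent of $t$, such that for typical $u$,

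$$\mathbb P\big(|Y_u|\ge\tau\ \big|\ \text{patterns outside the subtree of }u\big)\ge\theta^{C_1}. \tag{S16}$$

*Step 3: many such subtrees do not cancel.* Choose the least $t\ge1$ with $K^t\ge N\theta^{-C_1}$. Then

$$K^{t+1}\le K^2N\theta^{-C_1}=N^{O(1)}(A/B)^{2C_1}.$$

As $2^n=N^{O(1)}$, we can fix $C_0$ so large that Eq. (S7) implies $K^{a-t-1}B\ge8N^22^n$. Since $B\le1$, this forces $a>t+1$, so Step 2 applies. Using $q^r\ge1/N$, it also gives

$$\tau\ge2N2^nK^j. \tag{S17}$$

Let $V$ be a set of $\lceil\log N\rceil$ siblings containing $v$. Define the field from outside their subtrees by

$$H_v=\sum_{\mu\text{ not below }V}f(x_\mu^N)\,\xi_N^\mu.$$

Let $U$ be the set of all nodes $u$ described in Step 2. Their subtrees are disjoint from those of $V$, and $|U|\ge(K-2)(K-1)^t\ge2K^t$. By Markov's inequality, w.h.p. at least $K^t$ of them are typical.

Condition on all patterns outside the subtrees of $U$. The $Y_u$ are then independent. By Eq. (S16), the expected number with $|Y_u|\ge\tau$ is at least $N$. By Chebyshev's inequality, w.h.p. there are at least $N/2$ of them.

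Condition also on all the $Y_u$. Then $H_v$ equals $\sum_{u\in U}g_N^uY_u$ plus a constant. None of the conditioned variables involves the site-$N$ noise on the edges into $U$. Each $g_N^u$ can thus be generated independently, by copying its parent with probability $q$ and drawing a fair sign otherwise. W.h.p. at least $pN/2$ of the large terms receive fair signs. The Littlewood–Offord inequality now gives

$$\mathbb P(|H_v|<\tau)=o(1). \tag{S18}$$

*Step 4: the outside field flips a bit.* The quantity $H_v$ depends only on the first $N-1$ bits of $g^v$ and on the patterns outside the subtrees of $V$. Condition on those outside patterns. The events $\mathcal E_v=\{g_N^vH_v\le-\tau\}$, for $v\in V$, are then independent and equally likely. Since $g_N^v$ takes each sign with probability at least $p$, their conditional probability is at least

$$p\,\mathbb P\big(|H_v|\ge\tau\ \big|\ \text{outside patterns}\big).$$

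By Eq. (S18), this bound tends to $p$ in probability. Hence each $\mathcal E_v$ has probability at least $p-o(1)$, and w.h.p. at least one of them occurs.

The leaves omitted from $H_v$ have mean overlap $\rho\in\{q^j,q^{j+2}\}$ with $g^v$. For these leaves, Eq. (S15) and $R\le q^j$ give

$$\mathbb E|f(x_\mu^N)|\le\Pi_G(\rho,R)\le2^n\Pi_G(0,q^j)\le2^n.$$

By Markov's inequality, with probability at least $1-|V|^2/N$, their total contribution has modulus at most $N2^nK^j$ for every $v\in V$. In that case, $\mathcal E_v$ and Eq. (S17) imply $\Delta_NE(g^v)\le-\tau/2<0$. The level therefore fails. ∎

### F. Proof of Lemma 11

Extend the formulas for $\zeta$, $w$ and $\mathsf T$ to $k=0$ and $k=m+1$, keeping the sum in $\mathsf T$ over $1\le k'\le m$. Both sequences satisfy

$$y_{k+1}-2y_k+y_{k-1}=(\beta/\Lambda)\,y_k.$$

The second difference of $\min(k,k')$ in $k$ is $-1$ at $k=k'$ and zero elsewhere. Hence $\mathsf T\zeta$ and $\mathsf Tw$ are affine on $\{0,\dots,m+1\}$. Their values at $0$ are $\Lambda\zeta_0=0$ and $\Lambda w_0=1$. Their last increments are $\Lambda(\zeta_{m+1}-\zeta_m)=1$ and $\Lambda(w_{m+1}-w_m)=0$. Thus $(\mathsf T\zeta)_k=k$ and $(\mathsf Tw)_k=1$.

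The identity $(\mathsf Tw)_m=1$ reads $\beta\sum_kkw_k=1-\Lambda w_m=\kappa$. By the symmetry of $\mathsf T$,

$$\sum_k\zeta_k=\langle\zeta,\mathsf Tw\rangle=\langle\mathsf T\zeta,w\rangle=\sum_kkw_k.$$

Finally, $\Lambda w_k\le2e^{-\omega k}$ for $1\le k\le m$, and summing gives the bound on $\sum_kw_k$. ∎
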